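# THE ARITHMETIC COST OF AN ISOLATING INTERVAL: QUADRATIC FRACTIONAL PROGRAMS AND RATIO GAMES

Claude

*Autonomous unpublished manuscript*

Chandrasekaran and Tamir represent an irrational optimal value by a polynomial and a rational interval in which that value is the only root. We ask whether such a pair can be computed by a number of rational operations that does not depend on the size of the data. For convex quadratic fractional programs that attain their minimum it can, in every dimension. The computation is strongly polynomial once the constraints active at an optimal solution are given. For $m\times n$ ratio games such a bound exists if and only if $\min(m,n)\le 3$. For larger fixed dimensions the worst case cost is $\Theta(\log L)$, where $L$ is the input length. We also determine which numbers are minima of quadratic fractional programs, and we separate two disjoint ellipsoids by a hyperplane in strongly polynomial time.

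*Key words:* Algebraic Numbers, Root Isolation, Strongly Polynomial Algorithms, Quadratic Fractional Programming, Ratio Games.

## 1. Introduction

An optimization problem with integral data can have an optimal value that no sequence of rational operations will produce. Chandrasekaran and Tamir [4] proposed to report instead a nonzero rational polynomial $P$ and an interval $I$ with rational endpoints, such that the optimal value is the only root of $P$ in $I$. We call the pair $(P,I)$ a *representation*. Its two halves have different origins. The polynomial is assembled from determinants. The interval is found by bisecting down to a root separation bound, and the number of steps grows with the input length $L$. Is this search necessary? Or can the endpoints, like the polynomial, be obtained by a number of operations that depends only on the dimensions? If they cannot, then no algorithm with this form of output is strongly polynomial, however the optimization itself is carried out.

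We settle the question for the two problems of [4]. The first is the quadratic fractional program

$$\lambda^*=\min\ \frac{N(x)}{D(x)}\qquad\text{s.t.}\quad x\in S=\{x\in\mathbb R^n\mid Ax\ge b,\ x\ge0\},\tag{1}$$

where $N$ and $D$ have degree at most two and $A$ is $m\times n$. We always assume that $D>0$ on $S$ and that the minimum is attained. The program is called *convex* if, as in [4], $N$ is convex, $D$ is concave, and $N\ge0$ on $S$. The *active set* of a solution consists of all the constraints that it satisfies with equality. The second problem is to find the value of the ratio game

$$v=\min_y\max_x\ \frac{x^TAy}{x^TBy},\tag{2}$$

where $A$ and $B$ are $m\times n$ matrices, $B$ has positive entries, and $x,y$ are probability vectors.

All data are integers. An algorithm starts from the data and the constant $1$. An *operation* is one of $+,-,\times,/$, a comparison, or the output of a number. A count is *bounded* if it is at most some function of the dimensions alone. An algorithm is strongly polynomial if this function is a polynomial and all numbers produced have length polynomial in $L$.

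The procedure of [4] for (1) solves $O(n^5L)$ quadratic programs and returns a polynomial of degree at most $2n^3$. Later root isolation methods accelerate bisection by Newton steps, but their operation counts still depend on the coefficients [11, 12]. For approximating a root this dependence is unavoidable [9, 11]. Coste and Roy [5] avoid it by giving up the interval and naming a root by the signs of the derivatives. Their encoding also works over non-Archimedean fields, where isolating intervals may not exist. The question of which optimization problems allow the interval itself at bounded cost does not seem to have been raised. We prove the following.

(i) For convex programs (1), a bounded number of operations suffices in every dimension. If the active set of an optimal solution is given, $O(mn^2+n^4)$ operations suffice, on numbers of polynomial length, and $\deg P\le n+1$.

(ii) For ratio games a bounded number suffices when $\min(m,n)\le3$. For general programs (1) it suffices when $n\le2$. In all other fixed dimensions the worst case count is $\Theta(\log L)$.

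(iii) The minima of programs (1) are exactly the totally real algebraic numbers, that is, those with only real conjugates. The minima of convex programs are $0$ and the positive totally real numbers that exceed their other conjugates and have at most one other positive conjugate.

The main result is (i). The value of a convex program cannot be approximated at bounded cost, even within a factor of two, and its nearest conjugate may be arbitrarily close to it. Nevertheless, one of $O(n)$ explicit rational expressions separates it from its other conjugates. The lower bounds in (ii) apply a known counting argument to suitable instances. Statement (iii) contrasts with a theorem of Asadi and Chatterjee [1], whose construction shows that every real algebraic number is the value of a ratio game.

Section 2 contains the results on polynomials. Section 3 treats fractional programs and Section 4 treats ratio games. In Section 5 we use the same expressions to separate two ellipsoids. Section 6 concerns an additional property obtained in [4], that $P$ is monotone or unimodal on $I$. Our representations need not have it, and we show that it cannot be had at bounded cost even for convex programs. Section 7 contains closing remarks.

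The polynomial bound in (i) covers the passage from an active set to a representation. For finding the active set of a general convex program we prove only a bounded count.

## 2. Results on the separation of roots

The first lemma is a form of the standard obstruction to approximating square roots (compare [9, 11]).

**Lemma 1.** *Let $t$ be a positive integer and let $K\ge1$. If $\mu$ is computed from $t$ and $1$ by $k$ operations, and $\sqrt t/K\le\mu\le K\sqrt t$, then $t\le K^2\,2^{2^{k+1}}$.*

**Proof.** Each number computed has the form $U(t)/V(t)$ with integral polynomials $U,V$. Measure a polynomial by the sum of the absolute values of its coefficients. One operation turns a bound $\beta$ on these measures into $2\beta^2$. Hence $\beta=2^{2^k-1}$ is a bound after $k$ operations.

If $t<2\beta$ the conclusion holds. Otherwise a nonzero $U$ of degree $a$ satisfies $t^a/2\le|U(t)|\le\beta t^a$, and likewise for $V$. Thus $t^e/(2\beta)\le\mu\le2\beta t^e$ for some integer $e$. It follows that $\sqrt t\le t^{|e-1/2|}\le2\beta K$. □

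**Lemma 2.** *Computing a representation of either of the numbers $\sqrt{t\pm\sqrt2}$ from the integer $t\ge2$ takes at least $\log_2\log_2t-O(1)$ operations.*

**Proof.** The norm $t^2-2$ of $t+\sqrt2$ is not a square, so $t+\sqrt2$ is not a square in $\mathbb Q(\sqrt2)$. Therefore $(\lambda^2-t)^2-2$ is irreducible, and a rational polynomial vanishing at one of the two numbers vanishes at both. Some endpoint of $I$ must then lie weakly between them. Apply Lemma 1 with $K=2$. □

For upper bounds in fixed dimension we use the following theorem of Renegar.

**Theorem 1** [11]. *Fix $d$. Given a polynomial of degree $d$, a bound $\rho$ on the moduli of its roots, and $0<\varepsilon<\rho/4$, one can approximate every root within $\varepsilon$ by $O(\log\log(\rho/\varepsilon))$ operations.*

We also use Tarski's theorem [2]: a fixed first order statement about real parameters is equivalent to a Boolean combination of sign conditions on integral polynomials in those parameters. Such a statement can therefore be decided at bounded cost. Finally, all roots of $P=\sum_{j\le d}p_j\lambda^j$, $p_d\ne0$, have modulus less than

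$$M(P)=1+\sum_{j<d}|p_j/p_d|.$$

**Lemma 3.** *Fix $m,n,d$ and a class of instances of (1) or (2). Suppose that a bounded number of operations yields a list of polynomials of degree at most $d$, one of which is nonzero and vanishes at the optimal value. Then a representation can be found by $O(\log L)$ operations, and by a bounded number if $d\le3$.*

**Proof.** Whether a given pair is a representation is a first order statement. It is therefore enough to represent every real root of every nonzero polynomial $P$ in the list.

Let $H$ be $2$ plus the sum of the absolute values of the data. The numerators and denominators of the coefficients of $P$ are at most a fixed power of $H$. By [4, Lemma 1 and Theorem 2] there is an integer constant $c$ such that the roots have modulus at most $H^c$ and distinct roots are more than $2H^{-c}$ apart. Apply Theorem 1 with $\rho=H^c$ and $\varepsilon=H^{-c}$, and take intervals of radius $\varepsilon$ about the real parts of the approximations. This costs $O(\log L)$ operations.

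Now let $d\le3$. Replace $P$ by its squarefree part, and use $\pm M(P)$ as outer endpoints. Nothing more is needed if there is only one real root. The two real roots of a quadratic are separated by their mean. A cubic with three real roots becomes, after translation and scaling, $\lambda^3-p\lambda+q$ with $4p^3>27q^2$. If $q=0$, treat the factors $\lambda$ and $\lambda^2-p$ separately. Otherwise the values at $0$ and $3q/(2p)$ are $q$ and $q(27q^2-4p^3)/(8p^3)$. The value at the left point is positive and the other is negative, so these two points separate the three roots. □

By Lemma 2 the last assertion fails for quartics, even when all their roots are real. We now exhibit a class of polynomials of arbitrary degree whose two largest roots can still be separated. Consider a nonzero function

$$g(\lambda)=\alpha_2\lambda^2+\alpha_1\lambda+\alpha_0+\sum_{i=1}^k\frac{w_i}{\lambda+\gamma_i},\qquad \alpha_2\ge0,\quad w_i>0,\quad\gamma_i\ge0,\tag{3}$$

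where $k\ge0$ and the $\gamma_i$ are distinct. It is convex on $(0,\infty)$. Write $g=P/Q$ in lowest terms, with

$$P=\sum_{j=0}^dp_j\lambda^j,\quad p_d\neq0,\qquad Q=\prod_{i=1}^k(\lambda+\gamma_i)=\sum_{j=0}^kq_j\lambda^j .$$

Coefficients with an index out of range are zero. The next lemma is the usual analysis of a secular equation (compare [7]).

**Lemma 4.** *Suppose that $g$ has zeros $\lambda_1>\lambda_2>0$. Then $P=(\lambda-\lambda_1)(\lambda-\lambda_2)R$, where*

$$R=\alpha_2Q+\sum_{i=1}^kc_i\frac{Q}{\lambda+\gamma_i},\qquad c_i>0.\tag{4}$$

*The other roots $\lambda_3,\dots,\lambda_d$ of $P$ are real and negative. Moreover $g'(\lambda_1)>0$, and $g'(\lambda_j)<0$ for $j\ge2$.*

**Proof.** The only poles of $h=g/((\lambda-\lambda_1)(\lambda-\lambda_2))$ are simple poles at the points $-\gamma_i$. Their residues $c_i$ are positive, and $h$ tends to $\alpha_2$ at infinity. Thus $h=\alpha_2+\sum c_i/(\lambda+\gamma_i)$, which is (4). The roots of $R$ are the zeros of $h$, and $h$ is positive wherever it is defined on $[0,\infty)$. If $k=0$, then $h$ is constant. If $k\ge1$, then $\operatorname{Im}h\ne0$ off the real axis and $h'<0$ on it. The signs of $g'$ follow from the product rule. □

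For a pair of polynomials $(P,Q)$, let $T=\sum_{j<d}\tau_j\lambda^j$ be the solution of the linear system

$$TP'\equiv Q^2\pmod P .$$

It exists and is unique when $P$ has simple roots. The *candidates* of $(P,Q)$ are the numbers

$$\mu_0=-\frac{p_0\,\tau_{d-1}}{p_d\,\tau_0},\qquad 2^i\left|\frac{p_{j-1}}{p_j}\right|,\qquad 2^i\left|\frac{q_{j-1}}{q_j}\right|\qquad(-2\le i\le2,\ \text{all } j).\tag{5}$$

Undefined expressions are omitted.

**Theorem 2.** *If a function $g=P/Q$ of the form (3) has zeros $\lambda_1>\lambda_2>0$, then some candidate lies strictly between them.*

**Proof.** *Close roots.* Suppose that $\theta=\lambda_1/\lambda_2-1\le1$. We show that $\mu_0$ will do.

By Lemma 4 the roots of $P$ are simple, $d>k$, $p_d>0$ and $p_0>0$. Put $s_j=1/|g'(\lambda_j)|=|Q(\lambda_j)/P'(\lambda_j)|$. Then

$$\frac QP=\frac{s_1}{\lambda-\lambda_1}-\sum_{j\ge2}\frac{s_j}{\lambda-\lambda_j}.$$

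The limit of $\lambda Q/P$ at infinity and the value of $Q/P$ at $0$ are nonnegative. Hence

$$\sum_{j\ge3}s_j\le s_1-s_2,\qquad\sum_{j\ge3}\frac{s_j}{|\lambda_j|}\le\frac{s_2}{\lambda_2}-\frac{s_1}{\lambda_1}.$$

Adding $\lambda_1$ times the second inequality to the first gives

$$\sum_{j\ge3}s_j\Bigl(1+\frac{\lambda_1}{|\lambda_j|}\Bigr)\le\theta s_2 .$$

In particular $s_j<s_2$ for $j\ge3$. Therefore, whether or not the sum is empty,

$$\sum_{j\ge3}s_j^2\Bigl(1+\frac{\lambda_1}{|\lambda_j|}\Bigr)<\theta s_2^2 .\tag{6}$$

Let $m_0=\sum_js_j^2$ and $m_1=\sum_js_j^2/\lambda_j$. Inequality (6) says that $\lambda_1m_1-m_0>0$, so $m_1>0$. Also

$$m_0-\lambda_2m_1=s_1^2\Bigl(1-\frac{\lambda_2}{\lambda_1}\Bigr)+\sum_{j\ge3}s_j^2\Bigl(1+\frac{\lambda_2}{|\lambda_j|}\Bigr)>0 .$$

Thus $\lambda_2<m_0/m_1<\lambda_1$. By the definition of $T$ we have $T/P=\sum_js_j^2/(\lambda-\lambda_j)$. Hence $m_0=\tau_{d-1}/p_d$ and $m_1=-\tau_0/p_0$, and $m_0/m_1=\mu_0$.

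*Distant roots.* Suppose that $\lambda_1>2\lambda_2$. Put $u=\lambda_2/4$ and $U=4\lambda_1$. Any point of $(u,U)$ is carried into $(\lambda_2,\lambda_1)$ by one of the factors $2^i$ in (5). We may therefore assume that no ratio $q_{j-1}/q_j$ lies in $(u,U)$, and must find a ratio $|p_{j-1}/p_j|$ that does.

Let $l$ be the largest index with $q_l>0$ and $q_{l-1}\le uq_l$. (The index of the lowest nonzero coefficient qualifies.) By our assumption, $q_{l+1}\le q_l/U$.

We transfer these inequalities to $R=\sum r_j\lambda^j$. By Newton's inequalities, a polynomial $V=\sum v_j\lambda^j$ with only real nonpositive roots satisfies $v_{j-1}v_{j+1}\le v_j^2$. Consequently

$$v_{l-2}\,q_l\le v_{l-1}\,q_{l-1},\qquad v_{l+1}\,q_l\le v_l\,q_{l+1}\tag{7}$$

hold for $V=Q$. They also hold for $V=Q/(\lambda+\gamma_i)$. In that case $q_j=v_{j-1}+\gamma_iv_j$, and the right sides exceed the left sides by $\gamma_i(v_{l-1}^2-v_{l-2}v_l)$ and $v_l^2-v_{l-1}v_{l+1}$. By (4), they hold for $V=R$. Thus

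$$r_{l-2}\le ur_{l-1},\qquad r_{l+1}\le r_l/U.\tag{8}$$

The coefficients $r_0,\dots,r_{\deg R}$ are positive, and $0\le l\le k\le\deg R+1$. So $r_{l-1}$ and $r_l$ are not both zero, and Newton's inequalities for $R$ extend (8) to

$$r_{l-3}\le ur_{l-2},\qquad r_{l+2}\le r_{l+1}/U.\tag{9}$$

With $\sigma=\lambda_1+\lambda_2<\frac32\lambda_1$ and $\pi=\lambda_1\lambda_2$, we have $p_j=r_{j-2}-\sigma r_{j-1}+\pi r_j$.

Suppose first that $r_{l-1}\le\frac12\lambda_1r_l$, so that $r_l>0$. By (8) and (9), $\pi r_{l+2}\le\sigma r_{l+1}\le\frac38r_l$ and $\pi r_{l+1}\le\frac14\lambda_2r_l$. Hence

$$\tfrac58r_l\le p_{l+2}\le r_l,\qquad\tfrac12\lambda_1r_l\le-p_{l+1}\le\tfrac32\lambda_1r_l .$$

The ratio $|p_{l+1}/p_{l+2}|$ lies in $[\frac12\lambda_1,\frac{12}5\lambda_1]\subset(u,U)$.

Suppose next that $r_{l-1}>\frac12\lambda_1r_l$. By (8) and (9), $r_{l-3}\le\sigma r_{l-2}\le\frac38\pi r_{l-1}$ and $r_{l-2}+\pi r_l\le\frac94\lambda_2r_{l-1}$. Hence

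$$\tfrac58\pi r_{l-1}\le p_{l-1}\le\pi r_{l-1},\qquad\tfrac38\lambda_1r_{l-1}\le-p_l\le\tfrac32\lambda_1r_{l-1}.$$

The ratio $|p_{l-1}/p_l|$ lies in $[\frac5{12}\lambda_2,\frac83\lambda_2]\subset(u,U)$. □

## 3. Quadratic fractional programming

Restrict $N$ and $D$ to an affine space $X$. In affine coordinates $z$ on $X$ write

$$N-\lambda D=z^TH(\lambda)z+2h(\lambda)^Tz+e(\lambda),$$

with $H$ symmetric. If $\det H(\lambda)$ is not identically zero, define

$$g(\lambda)=-\det\begin{bmatrix}e(\lambda)&h(\lambda)^T\\h(\lambda)&H(\lambda)\end{bmatrix}\Big/\det H(\lambda).\tag{10}$$

(If $X$ is a point, $\det H=1$.) Then $-g(\lambda)$ is the stationary value of $N-\lambda D$ on $X$, so $g$ does not depend on the coordinates. Its numerator has degree at most $\dim X+1$. If $X$ is rational, $g$ has rational coefficients.

**Lemma 5.** *Suppose that on $X$ the function $N-\lambda^*D$ is strictly convex and has minimum $0$, attained at a point $x^*$ with $D(x^*)>0$. Then $g(\lambda^*)=0$, $g'(\lambda^*)>0$, and all zeros of $g$ are real. If $N$ is convex and $D$ is concave, then $g$ has the form (3).*

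**Proof.** Choose real coordinates centered at $x^*$ in which

$$N-\lambda^*D=\sum z_i^2,\qquad D=D(x^*)+2\sum a_iz_i+\sum\delta_iz_i^2 .$$

With $s=\lambda-\lambda^*$, completing squares gives

$$g(\lambda)=s\Bigl(D(x^*)+\sum_i\frac{a_i^2\,s}{1-\delta_is}\Bigr).\tag{11}$$

So $g(\lambda^*)=0$ and $g'(\lambda^*)=D(x^*)$. The imaginary part of $s/(1-\delta_is)$ has the sign of $\operatorname{Im}s$. For nonreal $s$, the second factor in (11) is therefore either nonreal or equal to $D(x^*)$, and does not vanish.

Concavity of $D$ gives $\delta_i\le0$, and convexity of $N$ gives $1+\lambda^*\delta_i\ge0$. An index with $\delta_i=0$ contributes $a_i^2s^2$ to $g$. An index with $\delta_i<0$ contributes an affine function plus $a_i^2|\delta_i|^{-3}/(\lambda+\gamma_i)$, where $\gamma_i=1/|\delta_i|-\lambda^*\ge0$. Collecting terms gives (3). □

**Theorem 3.** *Let (1) be convex. Given the active set of an optimal solution, a representation of $\lambda^*$ of degree at most $n+1$ can be computed by $O(mn^2+n^4)$ operations on numbers of polynomial length. Without the active set, a bounded number of operations suffices.*

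**Proof.** Let $x^*$ be the optimal solution, and let $X$ be the affine space defined by its active constraints. A neighborhood of $x^*$ in $X$ is feasible. Hence $x^*$ is a stationary point of $N-\lambda^*D$ on $X$, with value $0$.

Let $Z$ be the common kernel of the Hessians of $N$ and $D$ on $X$. In a direction $z\in Z$ the two functions have constant derivatives $N_z$ and $D_z$, and $N_z=\lambda^*D_z$. If $D_z\ne0$ for some vector in a basis of $Z$, then $\lambda^*=N_z/D_z$, and a linear polynomial represents it. Otherwise $N$ and $D$ are invariant under $Z$, and we replace $X$ by $X/Z$.

Now $H(\lambda)$ is positive definite for all $\lambda>0$. Write (10) in lowest terms as $P/Q$, with $Q$ monic. On $(0,\infty)$ we have $Q>0$ and $g(\lambda)=\max_X(\lambda D-N)$. In particular $g(\lambda)\ge(\lambda-\lambda^*)D(x^*)$ there, so $P\neq0$. Let $P_0$ be $P$ divided by the largest power of $\lambda$ that divides it. The procedure is as follows.

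(a) If $P_0(0)<0$, return $P_0$ and $[0,M(P_0)]$.

(b) Otherwise, if some positive candidate $\mu$ of $(P,Q)$ has $P(\mu)<0$, return $P_0$ and $[\mu,M(P_0)]$.

(c) Otherwise, return the polynomial $\lambda$ and $[-1,1]$.

If $\lambda^*=0$, then $g>0$ on $(0,\infty)$. The procedure reaches (c) and is correct.

Suppose that $\lambda^*>0$. By Lemma 5, $g$ has the form (3) and $g'(\lambda^*)>0$. By convexity, $g>0$ to the right of $\lambda^*$, and $g<0$ between $\lambda^*$ and any positive point where it is negative. An answer returned in (a) or (b) is therefore correct. If $P_0(0)>0$, then $g$ is positive just to the right of $0$ and negative just to the left of $\lambda^*$. It thus has a second positive zero. By Theorem 2 some candidate lies between the two zeros, where $g<0$, and (b) succeeds.

Restricting to $X$ and removing $Z$ costs $O(mn^2+n^3)$ operations. The determinants in (10) are found by evaluation and interpolation in $O(n^4)$ operations. Reduction to lowest terms requires at most $n+1$ linear systems of order $O(n)$, one for each possible degree of $Q$. One further system gives $T$, and the $O(n)$ candidates are tested in $O(n^2)$ operations. The computation consists of a fixed number of rounds of matrix products, polynomial evaluations and Gaussian eliminations. The numbers therefore have polynomial length [6].

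Finally, the assertion that a given set of constraints is the active set of an optimal solution is a first order statement about the data. Testing it for every set takes a bounded number of operations. □

An isolating interval has to exclude the other conjugates of the optimal value. The next theorem says exactly where they can lie.

**Theorem 4.** *A real number $\alpha$ is the minimum of some program (1) if and only if it is a totally real algebraic number. It is the minimum of some convex program if and only if $\alpha=0$, or $\alpha$ is positive, totally real, larger than its other conjugates, and has at most one other positive conjugate. In both cases, if $\alpha$ has degree $d\ge2$, the least possible number of variables is $d-1$.*

**Proof.** Choose an optimal solution $x^*$ with as many active constraints as possible, and define $X$ by these constraints. On $X$ the function $N-\lambda^*D$ has a local minimum $0$ at $x^*$. If its Hessian were singular, it would vanish on a line through $x^*$. Since $S$ contains no line, we would reach along this line an optimal solution with an additional active constraint. So the Hessian is positive definite and Lemma 5 applies.

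The minimal polynomial of $\lambda^*$ divides the reduced numerator of $g$. Hence $\lambda^*$ is totally real, of degree at most $n+1$. In the convex case $\lambda^*\ge0$. If $\lambda^*>0$, then $g$ is convex on $(0,\infty)$ with $g'(\lambda^*)>0$. It has at most two positive zeros, and none beyond $\lambda^*$.

For the converse, rational values are attained by constant objectives. Let $P$ be the monic minimal polynomial of $\alpha$, with roots $\lambda_1>\dots>\lambda_d$, $d\ge2$. Let $\alpha=\lambda_l$ and put $\lambda_{d+1}=-\infty$. For each $i\ne l$ choose a rational $\beta_i\in(\lambda_{i+1},\lambda_i)$, and let $Q=\prod_{i\ne l}(\lambda-\beta_i)$. Then

$$\frac PQ=\lambda+a+\sum_{i\ne l}\frac{w_i}{\lambda-\beta_i},\qquad w_i=\frac{P(\beta_i)}{Q'(\beta_i)},$$

with $a$ and the $w_i$ rational. Counting the roots of $P$ and $Q$ to the right of $\beta_i$ shows that $w_i<0$ for $i<l$ and $w_i>0$ for $i>l$. Hence $w_i(\alpha-\beta_i)>0$ for all $i\neq l$. Both $P'(\alpha)$ and $Q(\alpha)$ have the sign $(-1)^{l-1}$, so $(P/Q)'(\alpha)>0$. Define

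$$N(x)=-a-\sum_{i\ne l}w_i(\beta_ix_i^2+2x_i),\qquad D(x)=1-\sum_{i\ne l}w_ix_i^2 .$$

The function $N-\alpha D$ is strictly convex. It is minimized at $x_i^*=1/(\alpha-\beta_i)$, with value $-P(\alpha)/Q(\alpha)=0$. Also $D(x^*)=(P/Q)'(\alpha)>0$. On a small rational box containing $x^*$ we therefore have $D>0$ and $\min N/D=\alpha$. Translating the box into the nonnegative orthant and clearing denominators gives a program (1) in $d-1$ variables.

Under the additional conditions on $\alpha$ we have $l=1$ and $\lambda_3<0$. All the $w_i$ are then positive, and all the $\beta_i$ can be chosen negative. So $N$ is convex, $D$ is concave, and $N\ge\alpha D>0$ on the box. □

For example, $\sqrt[3]2$ is the minimum of no program (1), while $2-\sqrt2$ is the minimum of a program but not of a convex one. Total reality alone does not give the conclusion of Theorem 3.

**Theorem 5.** *Fix $m\ge1$ and $n$, and consider all programs (1), convex or not. If $n\le2$, a representation can be found by a bounded number of operations. If $n\ge3$, the worst case count over inputs of length at most $L$ is $\Theta(\log L)$. The lower bound holds even when $N$ is convex and positive and the Hessian of $D$ has just one positive eigenvalue.*

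**Proof.** By the proof of Theorem 4, for some set of constraints the numerator in (10) is a nonzero polynomial of degree at most $n+1$ that vanishes at $\lambda^*$. Lemma 3 gives both upper bounds.

For the lower bound let $t\ge2$, and consider

$$\min\ \frac{(t+1)x_1^2-2x_1x_2+(t-1)x_2^2+x_3^2+1}{2x_1x_3+2x_2}\qquad\text{s.t.}\quad tx_2\ge1,\ x\ge0 .$$

Put $\kappa=\sqrt{t-\sqrt2}$. The form in $x_1,x_2$ in the numerator has least eigenvalue $\kappa^2$, with eigenvector $(\sqrt2-1,1)$. Hence

$$N\ge\kappa^2x_1^2+x_3^2+\kappa^2x_2^2+1\ge\kappa D .$$

Equality holds at the feasible point $((\sqrt2-1)/\kappa,\ 1/\kappa,\ \sqrt2-1)$, so $\lambda^*=\kappa$. The data are computed from $t$ at bounded cost, and $L=\Theta(\log t)$. Lemma 2 gives the lower bound $\log_2L-O(1)$. Larger dimensions are reached by repeating the constraint and adding unused variables. □

## 4. Ratio games

Let $f(\lambda)$ be the value of the matrix game $A-\lambda B$. It is continuous and strictly decreasing, and its zero is the value $v$ of (2); see [4, Section 4]. We need a theorem of Shapley and Snow [13]: every matrix game has a square submatrix whose cofactors have a nonzero sum, such that the value of the game is the determinant of this submatrix divided by that sum.

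**Theorem 6.** *Fix $m$ and $n$. For games with $\operatorname{rank}B\le3$, and hence for all games when $\min(m,n)\le3$, a representation of $v$ can be found by a bounded number of operations. If $m,n\ge4$, the worst case count over all games of input length at most $L$ is $\Theta(\log L)$.*

**Proof.** One choice of rows and columns serves in the Shapley–Snow theorem along a sequence of values of $\lambda$ decreasing to $v$. Along this sequence $f(\lambda)$ is nonzero and tends to $0$. The corresponding minor of $A-\lambda B$ is therefore a nonzero polynomial vanishing at $v$. Its degree is at most $\operatorname{rank}B$. Apply Lemma 3 to the list of all minors.

For the lower bound let $t\ge2$, let $E$ be the identity matrix, and put

$$G=\begin{bmatrix}0&0&1&0\\0&0&0&1\\t+1&1&0&0\\1&t-1&0&0\end{bmatrix},\qquad B=(E+G)^3,\qquad A=GB .$$

The matrix $G$ is nonnegative and irreducible, so $B$ is positive. The characteristic polynomial of $G$ is $(\lambda^2-t)^2-2$, and its Perron root is $\kappa=\sqrt{t+\sqrt2}$. Let $x$ and $y$ be its left and right Perron vectors, scaled to be probability vectors. Since $G$ and $B$ commute,

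$$x^T(A-\kappa B)=0,\qquad (A-\kappa B)y=0 .$$

Thus $v=\kappa$. The data are fixed polynomials in $t$, and Lemma 2 gives the lower bound $\log_2L-O(1)$. Repeating rows and columns does not change the value. □

In particular, no strongly polynomial algorithm returns a representation of the value of every ratio game. This conclusion rests on no complexity assumption.

## 5. A further application

Consider two ellipsoids $E_i=\{x\in\mathbb R^n\mid\varphi_i(x)\le0\}$, $i=1,2$, where each $\varphi_i$ is a strictly convex quadratic with integer coefficients and a negative minimum. Wang, Wang and Kim [15] showed, in three dimensions, that disjointness is equivalent to a characteristic polynomial having two distinct positive roots. This can be tested by sign computations alone. The construction of a separating plane in [14], however, uses eigenvectors. The method of Hough and Vavasis [8], which applies to families of ellipsoids, has a running time that depends on the data. For two ellipsoids, Theorem 2 gives the hyperplane directly.

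**Theorem 7.** *One can decide whether $E_1$ and $E_2$ are disjoint, and if so find a rational hyperplane that strictly separates them, by $O(n^4)$ operations on numbers of polynomial length.*

**Proof.** For $\lambda\ge0$ let $g(\lambda)=-\min_x(\varphi_1+\lambda\varphi_2)$. In suitable real coordinates

$$\varphi_1=\sum\gamma_i(z_i-a_i)^2-c_1,\qquad\varphi_2=\sum z_i^2-c_2,$$

with $\gamma_i,c_1,c_2>0$. Hence

$$g(\lambda)=c_1+c_2\lambda-\sum_i a_i^2\gamma_i+\sum_i\frac{a_i^2\gamma_i^2}{\lambda+\gamma_i}.$$

This has the form (3), with $g(0)>0$ and $g(\lambda)\to\infty$ as $\lambda\to\infty$. Since $E_2$ has interior points, Lagrangian duality gives $\min_{E_2}\varphi_1=\max_{\lambda\ge0}(-g(\lambda))$. So the ellipsoids are disjoint exactly when $g$ is negative somewhere on $(0,\infty)$. In that case $g$ has two positive zeros, and by Theorem 2 some positive candidate $\mu$ has $g(\mu)<0$.

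Compute $g$ from (10), with $N=\varphi_1$ and $D=-\varphi_2$, and test its candidates as in Theorem 3. If there is no such $\mu$, the ellipsoids meet. Otherwise solve a linear system for the minimizer $\bar x$ of $\varphi_1+\mu\varphi_2$. Let $\psi_i\le\varphi_i$ be the affine function tangent to $\varphi_i$ at $\bar x$. Then $\psi_1+\mu\psi_2$ is the constant $-g(\mu)>0$. Hence $\psi_1\le0$ on $E_1$ and $\psi_1\ge-g(\mu)$ on $E_2$. The hyperplane $\psi_1=-g(\mu)/2$ separates them strictly. □

## 6. On monotone representations

The representations constructed in [4] have the further property that $P$ is strictly monotone on $I$, or strictly unimodal about $\lambda^*$. In either case $P$ is monotone between the left endpoint of $I$ and $\lambda^*$. This weaker requirement already forces a dependence on $L$.

**Theorem 8.** *There is a family of convex programs (1), with $n=2$, $m=3$ and arbitrarily large $L$, on which at least $\log_2L-O(1)$ operations are needed to compute a representation in which $P$ is monotone between the left endpoint of $I$ and $\lambda^*$.*

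**Proof.** For an integer $t\ge9$ consider

$$\min\ \frac{x_2^2+t(1-2x_1)}{2x_2-tx_1^2}\qquad\text{s.t.}\quad 2x_1\le1,\quad x_2\ge1,\quad 2x_2\ge tx_1,\quad x\ge0 .$$

On the feasible set $N\ge0$ and $D\ge x_2\ge1$, and the program is convex. For $\lambda>0$ the unconstrained minimum of $N-\lambda D$ is attained at $(1/\lambda,\lambda)$. It equals $-F(\lambda)/\lambda$, where $F=\lambda^3-t\lambda+t$.

Since $F(1)>0>F(2)$, there are roots $\lambda_2\in(1,2)$ and $\lambda_1>2$. From $\lambda_1^2=t(1-1/\lambda_1)$ we get $t/2<\lambda_1^2<t$. Thus $(1/\lambda_1,\lambda_1)$ is feasible, and $\lambda^*=\lambda_1$. An integer root $r$ of $F$ would satisfy $r^3=t(r-1)$. This forces $r-1=\pm1$, which is impossible for $t\ge9$. So $F$ is irreducible.

Let $(P,I)$ be a representation of the required kind, with $\deg P=d$ and left endpoint $\mu$. Then $P(\lambda_2)=0$ and $\lambda_2\le\mu\le\lambda_1$. Since $|P|$ is nonincreasing on $[\mu,\lambda_1]$, its maximum $c>0$ over $[\lambda_2,\lambda_1]$ is attained in $[\lambda_2,\mu]$. Markov's inequality [3] states that $|P'|\le2d^2c/(\lambda_1-\lambda_2)$ on $[\lambda_2,\lambda_1]$. Therefore $\mu-\lambda_2\ge(\lambda_1-\lambda_2)/(2d^2)$, and

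$$\frac{\sqrt t}{3d^2}\le\mu\le\sqrt t .$$

If $d\ge\log_2t$, writing out the coefficients of $P$ already takes the stated number of operations. Otherwise Lemma 1, with $K=3d^2$, shows that computing $\mu$ takes at least $\log_2\log_2t-O(1)$ operations. Since $L=\Theta(\log t)$, the theorem follows. □

By Lemma 1, the value of this program cannot be approximated within a factor of two at bounded cost. Yet $F$ and the interval $[2,t]$ represent it. The left endpoint is the candidate $2|p_0/p_1|$ of (5).

## 7. Final remarks

(1) Suppose that (1) is convex, $N$ and $D$ are separable, and $S$ is a box. Then $N-\lambda D$ is minimized one coordinate at a time. For $\lambda>0$ the active set of the minimizer, with a fixed rule for ties, changes at no more than $2n$ values of $\lambda$, each the root of a linear equation. The signs of $\min_S(N-\lambda D)$ at $0$ and at these values either reveal $\lambda^*$ or determine an optimal active set. For this class Theorem 3 gives a strongly polynomial algorithm with no further input. By the proof of Theorem 4, the class realizes every value that a convex program can have.

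(2) None of the lower bound families admits a bounded count even if rounding down is allowed as an operation. Consider a deterministic algorithm with a bounded number of steps. By induction on the steps, for all large multiples $t$ of a suitable integer it follows one path, and each number it computes is a fixed rational function of $t$. Indeed, the outcome of a comparison is eventually constant. A rational function is a polynomial without constant term, plus a constant, plus a term that tends to zero with eventually constant sign. The first summand is integral at suitable multiples, so the integer part is eventually that summand plus a constant. No rational function stays within a constant factor of $\sqrt t$ along such a sequence.

(3) For each $n$ the correctness of the procedure in Theorem 7 is a first order statement, so it holds over every real closed field. Thus two ellipsoids defined over an ordered field $K$, and disjoint over its real closure, are strictly separated by a hyperplane defined over $K$. This holds even when $K$ is not dense in its real closure. Plutenko [10] proves a result of the same kind for linear constraints: a quadratic that is bounded below on a nonempty polyhedron over $K$ attains its minimum over $K$.
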